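\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bnoise}{\boldsymbol{\eta}}
\newcommand{\Ball}{\mathrm{Ball}}

\title{Linear Bandits under Gap-Adjusted Misspecification:\\ A Short Proof by Truncation}
\author{Claude}
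\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits linear bandits under \emph{gap-adjusted} misspecification, where the error of a linear model at an action is at most $\rho$ times the suboptimality gap of that action. The main theorem of \citet{liu2025} states that phased elimination over $k$ actions in $\R^d$ has regret $O(\sqrt{dT\log(kT)})$ whenever $\rho\le 1/(16\sqrt d)$. Existing proofs control the estimation error and the gaps jointly, by an induction in which each bounds the other. We give a proof without that induction, for the same algorithm and the whole range of $\rho$. We switch off the misspecification at any action whose gap exceeds the bound to be proved. The confidence bound then follows from one sub-Gaussian tail and one Cauchy--Schwarz inequality, and the textbook elimination argument shows that nothing was ever switched off. The same device gives a short proof of the companion result for LinUCB, with a tolerance for misspecification that is larger by a factor of $\sqrt d$.
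\end{abstract}

\section{Introduction}

In a stochastic bandit problem, a player picks an action $x_t\in\cX\subseteq\R^d$ in each of $T$ rounds and observes
\begin{equation}\label{eq:obs}
y_t=f_0(x_t)+\eta_t,
\end{equation}
where $f_0$ is unknown and $\eta_t$ is noise. Performance is measured against a maximizer $x_*$ of $f_0$ by the cumulative regret $R_T=\sum_t (f_0(x_*)-f_0(x_t))$. The classical theory takes $f_0$ to be linear. \citet{liu2023} relaxed this by allowing the linear model to err at $x$ by a fraction $\rho$ of the gap $f_0(x_*)-f_0(x)$. \citet{liu2025} then showed that phased elimination keeps its $\sqrt T$ regret for $\rho\le1/(16\sqrt d)$, a level that does not depend on $T$.

The difficulty in this model is a circular dependence. The estimates are accurate only if the actions played have small gaps, and those gaps are small only if earlier estimates were accurate. We avoid the circle with one observation:
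\begin{quote}
To prove that the gap in every round $t$ is at most $c_t$, one may assume from the outset that the misspecification in round $t$ is at most $\rho c_t$.
\end{quote}

\noindent\textbf{Contributions.}
\begin{itemize}
\item We reprove the main theorem of \citet[Section 5.1]{liu2025}, with explicit constants, both with high probability and in expectation (Theorem~\ref{thm:main}). The only outside result in the proof is the tail bound for a sum of independent sub-Gaussian variables. Their gap-dependent bound follows in two lines.
\item The same observation replaces the separate induction in their analysis of LinUCB. In that result we relax $\rho=O(1/(d\sqrt{\log T}))$ to $\rho=O(1/\sqrt{d\log T})$ (Theorem~\ref{thm:ucb}).
\end{itemize}

\noindent\textbf{Technical novelty.} The individual inequalities we use are standard. The simplification lies in what no longer has to be proved.
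\begin{enumerate}
\item There is no inductive lemma linking misspecification to the gaps of the active actions, and hence no system of conditions needed to close it. The confidence bound holds in each phase whatever happened before, even if $x_*$ has been eliminated.
\item There is no separate extrapolation bound for the bias. After truncation, the misspecification of an entire phase is a vector of length at most $3\sqrt{2\log(kT)}$, regardless of the phase and the dimension. It is absorbed in the same line as the noise.
\end{enumerate}

Section~\ref{sec:rw} discusses earlier work, and Section~\ref{sec:pre} gives the setting and the truncation. Section~\ref{sec:pe} proves the main theorem. Section~\ref{sec:ucb}, which the main theorem does not need, treats LinUCB. Appendix~\ref{app:tech} states the standard lemmas that we cite.

\section{Related Work}\label{sec:rw}

For linear rewards, confidence-ellipsoid algorithms were analyzed by \citet{dani2008} and \citet{abbasi2011}. Phased elimination with optimal design is presented in \citet[Chapter 22]{book}, and our Step~2 is the elimination argument found there. \citet{uli2024} showed that elimination algorithms bound the gap in every round, which is the form in which we state our result. Recently \citet{wang2026} removed the logarithmic factor from the regret of phased elimination on compact action sets, again for linear rewards.

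Under a uniform approximation error $\epsilon$, \citet{lsw2020} proved that phased elimination pays an additional $\tilde O(\epsilon\sqrt d\,T)$ in regret. Algorithm~\ref{alg:pe} is theirs up to a constant, and our Step~1 is a condensed form of their estimation bound. Bounding the least-squares bias through the Euclidean norm of the errors is the projection argument of \citet{zanette2020}.

Gap-adjusted misspecification was introduced by \citet{liu2023}, who analyzed LinUCB. We know of two proofs that reach $\rho$ of order $1/\sqrt d$. One is that of \citet{liu2025}. The other is the concurrent proof of \citet{corr2024}, for a differently tuned elimination algorithm and $\rho\le 1/(64\sqrt d)$. In both, the confidence width of a phase involves the largest active gap, which is in turn bounded through the confidence width of the preceding phase.

\citet{corr2024} also give a general reduction that treats the misspecification as a corruption with a bounded total budget. This is the closest antecedent of our argument. It calls for a corruption-robust algorithm and, as they note, does not attain the optimal rate. We instead impose a bound in each round, and only in the analysis. Truncating a process and then checking that the truncation never acts is a standard device in probability; our contribution is its use here.

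\section{Preliminaries}\label{sec:pre}

\subsection{Notations}

Write $r(x)=f_0(x_*)-f_0(x)\ge0$ for the gap of $x$, and $r_t=r(x_t)$. When $\cX$ is finite, $k=|\cX|$. We put $\|x\|_A^2=x^\top Ax$. Logarithms without a base are natural.

\subsection{Problem Setup}

The noise variables in \eqref{eq:obs} are independent, centered and $\sigma$-sub-Gaussian.

\begin{definition}[$\rho$-GAM; \citealp{liu2023}]\label{def:gam}
Let $0\le\rho<1$. The problem has $\rho$-gap-adjusted misspecification if, for some $w_*\in\R^d$, the error $\xi(x)=f_0(x)-w_*^\top x$ satisfies $|\xi(x)|\le\rho\, r(x)$ for all $x\in\cX$.
\end{definition}

In particular $\xi(x_*)=0$, so
\begin{equation}\label{eq:lin}
w_*^\top(x_*-x)=r(x)+\xi(x)\ \ge\ (1-\rho)\,r(x)\ \ge\ 0 .
\end{equation}

Fix an algorithm and levels $c_t\ge 0$, where $c_t$ may depend on the actions up to and including $x_t$. The \emph{truncated run} is the run of this algorithm, with the same noise and the same tie-breaking as the true run, on the rewards
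\begin{equation}\label{eq:trunc}
y_t=w_*^\top x_t+\xi_t+\eta_t,
\qquad
\xi_t=\begin{cases}\xi(x_t)&\text{if } r(x_t)\le c_t,\\ 0&\text{otherwise.}\end{cases}
\end{equation}

\begin{proposition}[Truncation]\label{prop:trunc}
The truncated run always has $|\xi_t|\le\rho c_t$. If it has $r_t\le c_t$ in each of its first $T$ rounds, then it coincides with the true run in those rounds.
\end{proposition}

\begin{proof}
The first claim follows from Definition~\ref{def:gam}. In the second, \eqref{eq:trunc} reduces to \eqref{eq:obs} in each of these rounds, so the truncated run obeys the recursion that defines the true run.
\end{proof}

\subsection{Assumptions}

\begin{assumption}[Bounded Gaps]\label{ass:bound}
$r(x)\le1$ for all $x\in\cX$.
\end{assumption}

\begin{assumption}[Misspecification Level]\label{ass:rho}
Definition~\ref{def:gam} holds with $\rho\le1/(16\sqrt d)$.
\end{assumption}

\citet{liu2025} also assume norm bounds and that the maximizers lie in a hyperplane. The main theorem needs neither. We make explicit two conventions that are implicit in their treatment of phased elimination. First, $d\ge2$, since the algorithm uses $\log\log d$. Second, $\sigma=1$, as in their elimination threshold and their tail bound. For $\sigma>1$, divide the rewards by $\sigma$; the regret bounds are then multiplied by $\sigma$.

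\subsection{Algorithm}

\begin{algorithm}[ht]
\caption{Phased Elimination (\citealp{lsw2020}, with the threshold of \citealp{liu2025})}\label{alg:pe}
\textbf{Input:} finite $\cX_1=\cX$ and $\alpha\in(0,1)$.
\begin{algorithmic}[1]
\FOR{phases $i=1,2,\dots$}
\STATE Let $m_i=2^{i-1}(\lceil4d\log\log d\rceil+16)$ and $\eps_i=16\sqrt{d\log(1/\alpha)/m_i}$.
\STATE Choose a distribution $\pi$ on $\cX_i$, with at most $4d\log\log d+16$ support points, such that $V=\sum_x\pi(x)xx^\top$ satisfies $\|x\|^2_{V^{-1}}\le2d$ for all $x\in\cX_i$.
\STATE Play each $x\in\cX_i$ exactly $\lceil m_i\pi(x)\rceil$ times. Denote the data of this phase by $(x_s,y_s)_{s=1}^u$.
\STATE Let $G=\sum_{s=1}^u x_sx_s^\top$ and $\hat w_i=G^{-1}\sum_{s=1}^u x_sy_s$.
\STATE Let $\cX_{i+1}=\{x\in\cX_i:\ \hat w_i^\top(b-x)\le\eps_i\text{ for all }b\in\cX_i\}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The support of $\pi$ spans the same space as $\cX_i$, and inverses are taken on that space. Such a design always exists \citep[Section 4]{lsw2020}. Rounding up adds at most $m_1$ plays to a phase and gives $G\succeq m_iV$. Hence
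\begin{equation}\label{eq:design}
m_i\le u\le2m_i,\qquad \|x\|_{G^{-1}}^2\le 2d/m_i\quad\text{for all }x\in\cX_i .
\end{equation}

\section{Results of Phased Elimination Algorithm}\label{sec:pe}

\subsection{Main Regret Analysis}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:bound} and~\ref{ass:rho} hold, let $T\ge1$ and $L=\log(kT)$, and run Algorithm~\ref{alg:pe} with $\alpha=1/(kT)$. With probability at least $1-2\log_2(T)/T$,
\begin{equation}\label{eq:main}
r_t\le96\sqrt{dL/t}\quad\text{for }t=1,\dots,T,\qquad\text{and hence}\qquad R_T\le192\sqrt{dTL}.
\end{equation}
Moreover, $\E R_T\le195\sqrt{dTL}$.
\end{theorem}

\begin{remark}
This is the bound $O((1+\rho)\sqrt{dT\log(kT)})$ of \citet{liu2025}. Their bias estimate bounds $u/m_i$ by $1$, although rounding up can make $u$ exceed $m_i$. The proof below uses only \eqref{eq:design}, so it also confirms that their constant $1/16$ is valid.
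\end{remark}

\begin{proof}
We may assume $k\ge2$ and $T\ge d$, since otherwise $r_t=0$ or $r_t\le1$ already gives \eqref{eq:main}. Then $m_1\le4d\log d+17\le17dL$, so $\eps_1\ge1$. Consider the truncated run with $c_t=3\eps_i$ throughout phase $i$.

\medskip\noindent\textbf{Step 1: Confidence analysis.}
Condition on any history before phase $i$. This fixes $\cX_i$ and the actions $x_1,\dots,x_u$ of the phase. Let $\bxi,\bnoise\in\R^u$ collect its misspecification and its noise. By Proposition~\ref{prop:trunc} and Assumption~\ref{ass:rho},
\[
\|\bxi\|_2\le\sqrt{2m_i}\cdot3\rho\eps_i\le3\sqrt{2L}.
\]
For $x\in\cX_i$, the prediction $\hat w_i^\top x$ equals $\sum_sa_sy_s$ with weights $a_s=x^\top G^{-1}x_s$. These satisfy $\sum_sa_sx_s=x$ and $\|a\|_2^2=\|x\|^2_{G^{-1}}\le2d/m_i$. By the sub-Gaussian tail bound (Lemma~\ref{lem:tail}) and Cauchy--Schwarz, with probability at least $1-2\alpha$,
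\begin{equation}\label{eq:conf}
|(\hat w_i-w_*)^\top x|=|a^\top(\bnoise+\bxi)|\le\|a\|_2\bigl(\sqrt{2L}+3\sqrt{2L}\bigr)\le8\sqrt{dL/m_i}=\eps_i/2 .
\end{equation}
Since $m_i\ge 2^i$, only phases $i\le\log_2T$ can end by round $T$. With probability at least $1-2k\alpha\log_2T=1-2\log_2(T)/T$, inequality \eqref{eq:conf} holds for all these $i$ and all $x\in\cX_i$. We work on this event.

\medskip\noindent\textbf{Step 2: The truncation never acts.}
None of these phases eliminates $x_*$, because \eqref{eq:conf} and \eqref{eq:lin} give $\hat w_i^\top(b-x_*)\le w_*^\top(b-x_*)+\eps_i\le\eps_i$ for all $b\in\cX_i$. So each $x\in\cX_{i+1}$ has passed the test against $x_*$, and
\[
(1-\rho)\,r(x)\le w_*^\top(x_*-x)\le\hat w_i^\top(x_*-x)+\eps_i\le2\eps_i=2\sqrt2\,\eps_{i+1}.
\]
As $\rho\le1/(16\sqrt2)<0.05$ and $2\sqrt2/0.95<3$, we get $r(x)\le3\eps_{i+1}$. In the first phase, $r(x)\le1\le3\eps_1$. Thus $r_t\le c_t$ for all $t\le T$, and by Proposition~\ref{prop:trunc} the truncated run is the true run.

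\medskip\noindent\textbf{Step 3: Summing over rounds.}
A round $t$ of phase $i$ has $t\le\sum_{j\le i}2m_j\le4m_i$. Therefore $r_t\le3\eps_i\le96\sqrt{dL/t}$, and $\sum_{t\le T}t^{-1/2}\le2\sqrt T$ gives \eqref{eq:main}. Since $R_T\le T$ always, the complementary event adds at most $2\log_2T\le3\sqrt{dTL}$ to the expectation.
\end{proof}

\subsection{Gap-Dependent Analysis}

\begin{corollary}
In the setting of Theorem~\ref{thm:main}, suppose every nonzero gap is at least $\Delta\in(0,1]$. Then $R_T=O(d\log(kT)/\Delta)$, with the same probability and in expectation.
\end{corollary}

\begin{proof}
Under \eqref{eq:main}, $r_t=0$ for all $t>t_0=96^2dL/\Delta^2$, so $R_T\le192\sqrt{dLt_0}=2\cdot96^2dL/\Delta$. The complementary event adds at most $2\log_2T\le3dL/\Delta$ to the expectation.
\end{proof}

\section{Results of LinUCB Algorithm}\label{sec:ucb}

Proposition~\ref{prop:trunc} applies to any algorithm, and we now use it for LinUCB. Here $d\ge1$, $\cX$ is compact with $\|x\|_2\le C_b$, and $w_*$ lies in a known set $\cW$ on which $\|w\|_2\le C_w$. Following \citet{liu2025}, we number the rounds from $0$, fix $\delta\in(0,1)$, and set $\lambda=\sigma^2/C_w^2$ and
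\begin{gather*}
\Sigma_t=\lambda I+\sum_{s<t}x_sx_s^\top,\qquad \hat w_t=\Sigma_t^{-1}\sum_{s<t}x_sy_s,\\
\gamma_t=d\log\Bigl(1+\frac{tC_b^2}{d\lambda}\Bigr),\qquad
\beta_t=8\sigma^2\Bigl(1+\gamma_t+2\log\frac{\pi^2t^2}{3\delta}\Bigr)\quad(t\ge1),\qquad\beta_0=\beta_1 .
\end{gather*}
LinUCB plays an action that maximizes $\max_{w\in\Ball_t}w^\top x$, where $\Ball_0=\cW$ and $\Ball_t=\{w:\|w-\hat w_t\|_{\Sigma_t}^2\le\beta_t\}$ for $t\ge1$.

\begin{theorem}\label{thm:ucb}
Let Definition~\ref{def:gam} and Assumption~\ref{ass:bound} hold, and let $\sigma\ge1/5$. With probability at least $1-\delta$, for every $T\ge1$ such that $\rho\le1/(8\sqrt{\gamma_T})$, LinUCB satisfies
\[
R_T\le1+\frac{\sqrt{8(T-1)\beta_{T-1}\gamma_T}}{1-\rho}.
\]
\end{theorem}

\begin{remark}
\citet{liu2025} state this bound under the stronger condition $\rho<1/(8\sqrt{d\gamma_T})$, but with no lower bound on $\sigma$. Some lower bound is necessary, even for $\rho=0$. Take $\cX=\{e_1,e_2,e_3\}$, the unit ball for $\cW$, zero noise and a fixed tie-breaking rule. For one of the choices $w_*\in\{e_1,e_2,e_3\}$ we have $R_2=2$, while the bound for $T=2$ tends to $1$ as $\sigma\to0$. The condition only restricts the tuning, since $\sigma$ can always be replaced by $\max\{\sigma,1/5\}$.
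\end{remark}

\begin{proof}
Let $B_t=8\beta_{t-1}\gamma_t/(1-\rho)^2$. By $r_0\le1$ and Cauchy--Schwarz, it suffices to show $\sum_{t<T}r_t^2\le B_T$. If $\gamma_T<1/4$, then $z\le2\log(1+z)$ on $[0,1]$ gives $TC_b^2C_w^2\le2\sigma^2\gamma_T$, and the bound $r_t\le2C_bC_w/(1-\rho)$ from \eqref{eq:lin} is enough. So let $\gamma_T\ge1/4$, which gives $\rho\le1/4$.

Consider the truncated run with
\[
c_t=\frac{2\sqrt{\beta_t}}{1-\rho}\min\bigl\{1,\|x_t\|_{\Sigma_t^{-1}}\bigr\},
\]
on the event of Lemma~\ref{lem:aps}(b) for that run. Neither the run nor the event depends on $T$. Lemma~\ref{lem:aps}(a) gives $\sum_{s<t}c_s^2\le B_t$. Hence, for $1\le t\le T$, the vector $\bxi=(\xi_s)_{s<t}$ has $\|\bxi\|_2^2\le\rho^2B_t\le\frac29\beta_t\le\frac14\beta_t$. Now write
\[
\Sigma_t(\hat w_t-w_*)=-\lambda w_*+\sum_{s<t}\eta_sx_s+\sum_{s<t}\xi_sx_s .
\]
The last term has $\Sigma_t^{-1}$-norm at most $\|\bxi\|_2$, because $|\sum_{s<t}\xi_sx_s^\top v|\le\|\bxi\|_2\|v\|_{\Sigma_t}$ for every $v$. Therefore
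\[
\|\hat w_t-w_*\|_{\Sigma_t}\le\Bigl(\sigma+\sigma\sqrt{\gamma_t+2\log(1/\delta)}\Bigr)+\|\bxi\|_2\le\tfrac12\sqrt{\beta_t}+\tfrac12\sqrt{\beta_t}.
\]
So for $0\le t<T$ the set $\Ball_t$ contains $w_*$, and its diameter in the $\Sigma_t$-norm is at most $2\sqrt{\beta_t}$. By \eqref{eq:lin} and the choice of $x_t$,
\[
(1-\rho)\,r_t\le w_*^\top(x_*-x_t)\le\max_{w\in\Ball_t}(w-w_*)^\top x_t\le2\sqrt{\beta_t}\,\|x_t\|_{\Sigma_t^{-1}}.
\]
Also $r_t\le1\le2\sqrt{\beta_t}$, since $\sigma\ge1/5$. Thus $r_t\le c_t$ for all $t<T$. By Proposition~\ref{prop:trunc} the truncated run is the true run, and $\sum_{t<T}r_t^2\le\sum_{t<T}c_t^2\le B_T$.
\end{proof}

\section{Conclusion}

We analyzed phased elimination and LinUCB under gap-adjusted misspecification by truncating the misspecification at the level that the desired bound predicts. After truncation, the bias fits inside the confidence width that each algorithm already uses, so the argument for linear rewards applies. Its conclusion then shows that the truncation had no effect. Since Proposition~\ref{prop:trunc} does not use linearity, it may also shorten the analysis of other function classes under this model.

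\begin{thebibliography}{99}

\bibitem[Abbasi-Yadkori et~al.(2011)]{abbasi2011}
Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari.
Improved algorithms for linear stochastic bandits.
In \emph{Advances in Neural Information Processing Systems}, 2011.

\bibitem[Dani et~al.(2008)]{dani2008}
V.~Dani, T.~P. Hayes, and S.~M. Kakade.
Stochastic linear optimization under bandit feedback.
In \emph{Conference on Learning Theory}, 2008.

\bibitem[Lattimore and Szepesv\'ari(2020)]{book}
T.~Lattimore and C.~Szepesv\'ari.
\emph{Bandit Algorithms}. Cambridge University Press, 2020.

\bibitem[Lattimore et~al.(2020)]{lsw2020}
T.~Lattimore, C.~Szepesv\'ari, and G.~Weisz.
Learning with good feature representations in bandits and in RL with a generative model.
In \emph{International Conference on Machine Learning}, 2020. arXiv:1911.07676.

\bibitem[C.~Liu et~al.(2023)]{liu2023}
C.~Liu, M.~Yin, and Y.-X. Wang.
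No-regret linear bandits beyond realizability.
In \emph{Uncertainty in Artificial Intelligence}, 2023. arXiv:2302.13252.

\bibitem[C.~Liu et~al.(2025)]{liu2025}
C.~Liu, D.~Qiao, M.~Yin, I.~Bogunovic, and Y.-X. Wang.
No-regret linear bandits under gap-adjusted misspecification.
arXiv:2501.05361, 2025.

\bibitem[H.~Liu et~al.(2024)]{corr2024}
H.~Liu, A.~Tajdini, A.~Wagenmaker, and C.-Y. Wei.
Corruption-robust linear bandits: Minimax optimality and gap-dependent misspecification.
In \emph{Advances in Neural Information Processing Systems}, 2024. arXiv:2410.07533.

\bibitem[J.~Liu et~al.(2024)]{uli2024}
J.~Liu, Y.~Li, R.~Wang, and L.~F. Yang.
Uniform last-iterate guarantee for bandits and reinforcement learning.
arXiv:2402.12711, 2024.

\bibitem[Wang(2026)]{wang2026}
K.~Wang.
Arm elimination is optimal for linear bandits.
arXiv:2612.23457, 2026.

\bibitem[Zanette et~al.(2020)]{zanette2020}
A.~Zanette, A.~Lazaric, M.~Kochenderfer, and E.~Brunskill.
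Learning near optimal policies with low inherent Bellman error.
In \emph{International Conference on Machine Learning}, 2020.

\end{thebibliography}

\appendix

\section{Technical Lemmas}\label{app:tech}

Neither lemma involves misspecification. Theorem~\ref{thm:main} uses only the first.

\begin{lemma}[Sub-Gaussian Tail; \citealp{book}, Chapter 5]\label{lem:tail}
Let $\bnoise\in\R^u$ have independent, centered, $1$-sub-Gaussian coordinates. For fixed $a\in\R^u$ and $L>0$, we have $|a^\top\bnoise|\le\|a\|_2\sqrt{2L}$ with probability at least $1-2e^{-L}$.
\end{lemma}

\begin{lemma}[\citealp{abbasi2011}, Theorem 1 and Lemmas 10 and 11]\label{lem:aps}
Let $\|x_s\|_2\le C_b$ for all $s\ge0$, and define $\Sigma_t$ and $\gamma_t$ as in Section~\ref{sec:ucb}.
\begin{enumerate}
\item[(a)] For every $t$, $\ \sum_{s<t}\min\{1,\|x_s\|^2_{\Sigma_s^{-1}}\}\le2\gamma_t$.
\item[(b)] Suppose each $x_s$ is determined by the past and, given the past, $\eta_s$ is centered and $\sigma$-sub-Gaussian. Then with probability at least $1-\delta$, for all $t$,
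\[
\Bigl\|\sum_{s<t}\eta_sx_s\Bigr\|^2_{\Sigma_t^{-1}}\le\sigma^2\bigl(\gamma_t+2\log(1/\delta)\bigr).
\]
\end{enumerate}
\end{lemma}

\end{document}
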